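\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathbf{r}}
\newcommand{\tTD}{t_{\mathrm{TD}}}
\newcommand{\tDP}{t_{\mathrm{DP}}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{The Cache Requirement of a Multi-Layer Gaussian Broadcast Channel with Uncoded Placement: Logarithmic Gaps at Low SNR and for Two Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Content delivery over a $K$-user Gaussian broadcast channel (BC) is considered, in which the $k$-th weakest user recovers the first $k$ layers of one of $N\ge K$ files, and a total cache budget is divided among the users with knowledge of the channel. Placement is assumed to be uncoded, while delivery is unrestricted. The budget is measured in copies of the library. It is shown that, if an explicit memory-sharing version of the time-division scheme of Mohammadi Amiri and G\"und\"uz stores $t\ge1$ copies, then any scheme with the same rates must store at least $t/\kappa-\frac14\ln t-1.1$ copies. Here $\kappa$ is the largest gain of superposition coding over time-division in the same BC \textit{without} caches, and it tends to one with vanishing signal-to-noise ratios (SNRs). In this limit, therefore, only logarithmically many copies can be saved. A new scheme shows that the coefficient $\frac14$ is the best possible. When the noise variances take two values, a dirty paper coding scheme is shown to be within $\frac12\ln K+2.2$ copies of the optimum at every SNR and for every rate tuple, with no back-off in rate or power. Both converses follow from a nonlinear extension of the acyclic outer bound.
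\end{abstract}

\section{Introduction}\label{Intro}

Coded caching \cite{MN} uses contents stored at the users to serve different demands with one transmission. Over a degraded broadcast channel (BC), it pays to give larger caches to weaker users and to design the cache and channel codes jointly \cite{SWT,SWY}. For a single file rate, the best use of a total cache budget is determined in \cite{SWY} when the budget is sufficiently small or sufficiently large. Mohammadi Amiri and G\"und\"uz \cite{AG} let stronger users of a Gaussian BC receive more layers of their files, which turns the capacity into a region. They propose joint cache and time-division coding (CTDC), as well as schemes based on superposition and dirty paper coding. They also give an outer bound for uncoded placement, and leave the gap between the bounds open.

Tight results are available in neighbouring settings. For an error-free shared link and uncoded placement, the single-rate problem is solved in \cite{WTP,YMA}. The layered problem with a total budget is solved in \cite{IZY}, where users store only layers that they will request. The two-user Gaussian BC with uncoded placement is treated in \cite{SV}. At high signal-to-noise ratio (SNR) and with equal caches, the single-rate delivery time is known within a factor of $2.01$ \cite{JLEC}, and layered schemes with channel-oblivious placement are developed in \cite{LC}. These results do not tell how far the schemes of \cite{AG} are from optimal for many users with unequal channels.

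There are three natural ways to improve on CTDC. Packets can be coded across layers, signals can be superposed, and a weak user can store layers that it will never request in order to cancel them. In this paper we bound the combined value of these and all other techniques, for uncoded placement and at least as many files as users. Suppose that CTDC, in the form given in Proposition~\ref{PropTD}, stores $t\ge1$ copies of the library in the network.
\begin{itemize}
\item Every scheme with the same rates stores at least $t/\kappa-\frac14\ln t-1.1$ copies (Theorem~\ref{ThmTD}). The factor $\kappa$ is the gain that superposition coding already has over time-division without caches. It tends to one at low SNR, and is below $1.09$ for the channels used in the numerical study of \cite{AG}.
\item The logarithmic term is needed, with the coefficient $\frac14$. There are channels of arbitrarily low SNR on which $t-\frac14\ln t+\varepsilon$ copies suffice (Theorem~\ref{ThmLog}).
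\item If there are two noise levels, the factor $\kappa$ can be removed at every SNR by changing the scheme. A multi-level form of dirty paper coding is optimal within $\frac12\ln K+2.2$ copies, for $K$ users (Theorem~\ref{ThmDP}). It can need about half the cache of CTDC.
\end{itemize}
The budget ranges up to $K$ copies. Thus, in the low-SNR limit and for two noise levels, the optimal average cache size per user is determined within a fraction $O(\ln K/K)$ of the library.

The usual converse for uncoded placement averages acyclic bounds \cite{WTP,YMA}, whose Gaussian form is due to \cite{YLX}. Such a bound visits some of the users in turn, and discards the subfiles that each of them has or wants. We instead keep a weighted family of sets of subfiles, and after every user we replace it by a nested family, using the Lov\'asz extension \cite{Lovasz}. The next user can then be applied to different members of the family with different probabilities. This freedom leads to a one-dimensional dynamic program, whose value we estimate up to a constant. That submodularity can improve on acyclic bounds is well known in index coding \cite{BKL,LS}. We pass from one user to the next by Bergmans' entropy power argument \cite{Bergmans}.

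\textit{Notations:} We write $[K]=\{1,\dots,K\}$, $\cK_l=\{l,\dots,K\}$, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$. The indicator of a set $\cU$ is $\one_{\cU}$. Rates are in bits per channel use.

\section{System Model and Preliminaries}\label{Model}

We use the model of \cite{AG}. Each of $N$ files consists of $K$ layers, and layer $l$ has $nr_l$ bits, where $n$ is the blocklength. All bits are independent and uniform. User $k$ requests a file $d_k\in[N]$ and must decode its layers $1,\dots,k$, of total rate $R_k=r_1+\dots+r_k$. We write $\br=(r_1,\dots,r_K)$ and assume $R_K>0$. The channel input $X^n$ is a function of the library and the demands, and has average power at most $P$. User $k$ knows the demands and observes
\begin{equation}
Y_k^n=X^n+Z_k^n,
\end{equation}
where the noise is i.i.d.\ Gaussian with variance $\sigma_k^2$, and $\sigma_1^2\ge\dots\ge\sigma_K^2>0$.

The caches are filled before the demands are known. Placement is \textit{uncoded}: user $k$ stores the library bits in a fixed set of at most $nM_k$ positions. These positions may depend on the noise variances, may differ from file to file, and may lie in any layer, including layers above $k$.

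Let $M^*(\br)$ be the infimum of the budgets $M$ for which there is a sequence of such codes with $\sum_kM_k\le M$, layer rates tending to $\br$, and vanishing error probability for all demands. Under uncoded placement, the capacity region of \cite{AG} is the closure of the set of tuples dominated by some $(R_1,\dots,R_K)$ with $M^*(\br)\le M$. We study
\begin{equation}
t^*(\br)\triangleq\frac{M^*(\br)}{NR_K}\in[0,K],
\end{equation}
the least number of copies of the library that the network must store.

Next, we define the quantities that appear in the results. Let
\[
C_k(z)\triangleq\tfrac12\log_2(1+z/\sigma_k^2),\qquad C_k\triangleq C_k(P),\qquad u_k(z)\triangleq\frac{d}{dz}C_k(z).
\]
Without caches, superposition coding gives user $k$ the rate $C_k(z_{k-1})-C_k(z_k)$, where $P=z_0\ge z_1\ge\dots\ge z_K=0$. Its largest gain over time-division at constant power is
\begin{equation}\label{kappa}
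\kappa\triangleq\max_{P=z_0\ge\dots\ge z_K=0}\ \sum_{k=1}^K\frac{C_k(z_{k-1})-C_k(z_k)}{C_k}\ \ge1.
\end{equation}
Users with the same noise variance contribute at most one to this sum, so $\kappa$ is at most the number of distinct variances. Also, $u_k(z)\le u_k(0)$ and $x/\ln(1+x)\le1+x/2$ give
\begin{equation}\label{kappaLow}
\kappa\le1+\frac{P}{2\sigma_K^2}.
\end{equation}

For non-negative numbers $\mathbf c=(c_{k,l})$, define
\begin{equation}\label{Phi}
\Phi(\br,\mathbf c)\triangleq\sum_{l}\frac{r_l}{R_K}\sum_{k\in\cK_l}\frac{r_l}{r_l+c_{k,l}}.
\end{equation}
Terms that are weighted by a rate $r_l=0$ are always taken to be zero.

Finally, let $G(s)=0$ for $0\le s\le1$, and for $s\ge1$ let
\begin{equation}\label{G}
G(s)\triangleq\int_1^sg(v)\,dv,\qquad g(v)\triangleq\tfrac12\Big(1+\sqrt{1-1/v}\Big).
\end{equation}
The function $G$ is convex and non-decreasing, and $4s\,g(s)(1-g(s))=1$. Hence $1-g(s)\ge1/(4s)$, and $s-G(s)-\frac14\ln s$ increases on $[1,\infty)$. The closed form
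\[
2G(s)=s-1+\sqrt{s(s-1)}-\ln\big(\sqrt s+\sqrt{s-1}\big)
\]
shows that its limit is $\frac34+\frac12\ln2<1.1$. Therefore
\begin{equation}\label{Gbound}
s-\tfrac14\ln^+s-1.1\le G(s)\le s,\qquad s\ge0.
\end{equation}

\section{Achievable Schemes and Their Gaps to Optimality}\label{Results}

\subsection{Time-Division Coding}

The first inner bound is a memory-sharing version of the CTDC scheme of \cite{AG}, which applies the scheme of \cite{SWY} to each layer. The mixture is chosen to give a closed form.

\begin{prop}\label{PropTD}
For every channel and every $\br$,
\begin{equation}
t^*(\br)\le\tTD(\br)\triangleq\min_{\lambda_l\ge0,\ \sum_l\lambda_l=1}\Phi\big(\br,(\lambda_lC_k)_{k,l}\big).
\end{equation}
\end{prop}

\begin{theorem}\label{ThmTD}
For uncoded placement and $N\ge K$, every channel and every $\br$ satisfy
\begin{equation}\label{MainTD}
t^*(\br)\ \ge\ G\big(\tTD(\br/\kappa)\big)\ \ge\ \frac{\tTD(\br)}{\kappa}-\frac14\ln^+\tTD(\br)-1.1.
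\end{equation}
\end{theorem}

By \eqref{kappaLow}, the number of copies that can be saved over $t=\tTD(\br)$ is at most
\[
\frac{tP}{2\sigma_K^2}+\frac14\ln^+t+1.1.
\]
The first term vanishes in the low-SNR limit, however unequal the channels and the rates are. The next theorem shows that the second term is exact in the worst case.

\begin{theorem}\label{ThmLog}
For every $t>1$ and $\varepsilon>0$, there are a number of users $K$, a channel with $P/\sigma_K^2\le\varepsilon$, and rates $\br=(r,0,\dots,0)$ such that, for every $N$,
\begin{equation}
|\tTD(\br)-t|\le\varepsilon\qquad\text{and}\qquad t^*(\br)\le t-\tfrac14\ln t+\varepsilon.
\end{equation}
\end{theorem}

This saving is not due to our choice of mixture. Remark~\ref{RemMix} shows that every time and memory-sharing of CTDC codes stores at least $\tTD(\br)-1$ copies.

\subsection{Dirty Paper Coding for Two Noise Levels}

We say that the channel has \textit{two noise levels} if, for some $J\in[K-1]$, the \textit{weak} users $1,\dots,J$ have variance $\sigma_\w^2$ and the remaining \textit{strong} users have variance $\sigma_\s^2<\sigma_\w^2$. We use the subscripts $\w$ and $\s$ accordingly. The $K$ rates may still be all different.

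Instead of dividing time among the layers, we now divide the power interval $[0,P]$, in the manner of the marginal utility functions of \cite{Tse}. Define
\begin{equation}\label{tDP}
\tDP(\br)\triangleq\inf_{I_1,\dots,I_K}\Phi\Big(\br,\Big(\int_{I_l}u_k(z)\,dz\Big)_{k,l}\Big),
\end{equation}
where $I_1,\dots,I_K$ partition $[0,P]$ and each $I_l$ is a finite union of intervals.

\begin{prop}\label{PropDP}
For two noise levels, $t^*(\br)\le\tDP(\br)$.
\end{prop}

\begin{theorem}\label{ThmDP}
For two noise levels, uncoded placement and $N\ge K$, every $P$ and every $\br$ satisfy
\begin{equation}\label{MainDP}
t^*(\br)\ \ge\ 2G\big(\tDP(\br)/2\big)\ \ge\ \tDP(\br)-\frac12\ln^+\frac{\tDP(\br)}2-2.2.
\end{equation}
\end{theorem}

The two converses can also be read as statements about rates at a fixed budget. For $t>0$, let $\omega(t)\triangleq G^{-1}(t)/t\ge1$. By \eqref{Gbound}, $\omega(t)=1+O(\ln t/t)$ as $t\to\infty$.

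\begin{corollary}
Let $N\ge K$, and let $\br$ be achievable with uncoded placement and budget $M=tNR_K>0$. Then the scheme of Proposition~\ref{PropTD} achieves $\br/(\kappa\,\omega(t))$ with budget $M/\kappa$. For two noise levels, the scheme of Proposition~\ref{PropDP} approaches $\br/\omega(t/2)$ with budget $M$.
\end{corollary}

\begin{proof}
Theorems~\ref{ThmTD} and~\ref{ThmDP} give $\tTD(\br/\kappa)\le t\,\omega(t)$ and $\tDP(\br)\le t\,\omega(t/2)$. Dividing all rates by $\omega\ge1$ divides the size of the library by $\omega$, and does not increase \eqref{Phi}.
\end{proof}

\begin{remark}\label{RemN}
For $N<K$, the bounds \eqref{MainTD} and \eqref{MainDP} hold with $t^*(\br)+K/N$ in place of $t^*(\br)$. The extra term amounts to one file per user. This is included in Theorem~\ref{ThmOuter}.
\end{remark}

\section{Proof of Propositions \ref{PropTD} and \ref{PropDP}}\label{Ach}

We omit the rounding of lengths and the arbitrarily small back-off in the rates. Layers of zero rate are ignored.

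\underline{\textbf{Placement phase:}} Given $\mathbf c$, let $q_{k,l}=r_l/(r_l+c_{k,l})$ and, for $S\subseteq\cK_l$,
\[
p_l(S)=\prod_{k\in S}q_{k,l}\prod_{k\in\cK_l\setminus S}(1-q_{k,l}).
\]
This is the product form of decentralized caching \cite{MNdec}. Layer $l$ of file $j$ is split into subfiles $W^{(l)}_{j,S}$ of rates $r_lp_l(S)$, and $W^{(l)}_{j,S}$ is stored by the users in $S$. The total cache size is
\[
N\sum_lr_l\sum_{k\in\cK_l}q_{k,l}=NR_K\Phi(\br,\mathbf c).
\]
Since $r_l(1-q_{k,l})=c_{k,l}q_{k,l}$, we have
\begin{equation}\label{balance}
r_l\,p_l(T\setminus\{k\})=c_{k,l}\,p_l(T),\qquad k\in T\subseteq\cK_l.
\end{equation}
It remains to deliver $W^{(l)}_{d_k,T\setminus\{k\}}$ to user $k$, for all $k\in T\subseteq\cK_l$. Every other member of $T$ stores this subfile.

\subsection{Time-Division Coding}

\underline{\textbf{Delivery phase:}} Let $c_{k,l}=\lambda_lC_k$. The pair $(l,T)$ is given a time slot (TS) of $n\lambda_lp_l(T)$ channel uses. In it, the zero-padded XOR of the subfiles $W^{(l)}_{d_k,T\setminus\{k\}}$, $k\in T$, selects a word from a Gaussian codebook. Given its cache, user $k\in T$ has one candidate word for each value of its own subfile. By \eqref{balance}, this list has rate $C_k$ per channel use of the TS, so the user can decode. This proves Proposition~\ref{PropTD}.

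The subfiles with $|S|=j$ have rates proportional to $\prod_{k\in\cK_l\setminus S}C_k$. Together with the TSs with $|T|=j+1$, they form the CTDC code of \cite{AG} with caching factor $j$. The subfile with $S=\cK_l$ needs no delivery.

\begin{remark}\label{RemMix}
Let $e_j$ be the elementary symmetric polynomial of degree $j$ in $1/C_k$, $k\in\cK_l$. In a time share $\lambda$, the CTDC code with caching factor $j$ carries a part of layer $l$ of rate $\rho\le\lambda e_j/e_{j+1}$, and uses cache $Nj\rho$ \cite[Proposition 1]{AG}.

At equality, a sum of independent Bernoulli variables with means $\rho/(\rho+\lambda C_k)$ takes the values $j$ and $j+1$ with equal probability. Its law is log-concave, so $j$ is a mode. A mode of such a sum is within one of its mean \cite{Darroch}. Hence
\[
j\rho\ge\sum_{k\in\cK_l}\frac{\rho^2}{\rho+\lambda C_k}-\rho .
\]
This remains true for smaller $\rho$, and for a part stored by all of $\cK_l$. The right side is convex and homogeneous in $(\rho,\lambda)$, and thus subadditive. Summing over parts and layers shows that any mixture of CTDC codes stores at least $\tTD(\br)-1$ copies.
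\end{remark}

\subsection{Dirty Paper Coding}

We borrow from \cite{AG} the idea of tuning Costa's coefficient \cite{Costa} to the weak receiver, while strong receivers decode the interference; see \cite{AOJ} for an earlier use of dirty paper coding with receiver side information. Here every bin is indexed by an XOR. A strong user can then decode all the signals, including those of multicast groups to which it does not belong.

\underline{\textbf{Delivery phase:}} Let $c_{k,l}=\int_{I_l}u_k$. Choose $P=z_0>z_1>\dots>z_D=0$ so that each interval $(z_i,z_{i-1})$ lies in a single set $I_{l(i)}$. Let
\[
\rho_{\w,i}=C_\w(z_{i-1})-C_\w(z_i),\qquad \rho_{\s,i}=C_\s(z_{i-1})-C_\s(z_i)\ge\rho_{\w,i}.
\]
There is one TS for each tuple $(T_l)_l$ with $T_l\subseteq\cK_l$, of length $n\prod_lp_l(T_l)$. In this TS, level $i$ carries new bits of $W^{(l)}_{d_k,T_l\setminus\{k\}}$ to each $k\in T_l$, where $l=l(i)$. Their rate is $\rho_{\w,i}$ if $k$ is weak and $\rho_{\s,i}$ if $k$ is strong. Over all levels and all TSs with $T_l=T$, user $k$ obtains $nc_{k,l}p_l(T)$ bits, which is enough by \eqref{balance}.

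Consider one TS. Let $m_i$ be the XOR of the pieces carried by level $i$, zero-padded to rate $\rho_{\s,i}$. Take independent Gaussian variables $X_i$ of variance $z_{i-1}-z_i$, and set
\[
X=\sum_iX_i,\qquad Q_i=X_i+\frac{z_{i-1}-z_i}{z_{i-1}+\sigma_\w^2}\sum_{j<i}X_j .
\]
The vector $Q^{i-1}=(Q_1,\dots,Q_{i-1})$ is an invertible linear function of $(X_1,\dots,X_{i-1})$. Costa's identity, with $\sum_{j>i}X_j$ counted as noise, gives the first equality below, and the second is immediate:
\begin{align}
I(Q_i;Y_\w)-I(Q_i;Q^{i-1})&=\rho_{\w,i},\label{DPw}\\
I(Q_i;Y_\s,Q^{i-1})-I(Q_i;Q^{i-1})&=I(X_i;Y_\s|X_1,\dots,X_{i-1})=\rho_{\s,i}.\label{DPs}
\end{align}
For each value of $m_i$, generate a bin of i.i.d.\ $Q_i$-sequences, of rate slightly above $I(Q_i;Q^{i-1})$. For $i=1,\dots,D$, the encoder selects the first sequence in bin $m_i$ that is jointly typical with the earlier selections. It then sends the corresponding $X$-sequence. We apply the covering and packing lemmas as in the Gelfand--Pinsker theorem \cite[Chapters 3 and 7]{EK}. Encoding succeeds by the covering lemma.

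A weak member of $T_{l(i)}$ knows all the pieces in $m_i$ but its own. It searches a set of bins of rate $\rho_{\w,i}$, and finds $m_i$ by \eqref{DPw}. A strong user decodes $m_1,\dots,m_D$ in order. From $m_1,\dots,m_{i-1}$ it reproduces the earlier selections of the encoder, and it then finds $m_i$ among all the bins by \eqref{DPs}. Each member of $T_{l(i)}$ extracts its piece from $m_i$ using its cache. This proves Proposition~\ref{PropDP}.

\section{Proof of Theorem \ref{ThmLog}}\label{Log}

The scheme is a recursive form of piggyback coding \cite{SWT,SWY}. Fix integers $L\ge4t^4$ and $A\ge2$, and a number $\delta>0$. There are $L$ classes of users. Class $i$ has $A^i$ users, each of capacity $\delta A^{i+1}/(A-1)$. Let $r=t\delta/L$. Then
\[
\tTD(\br)=\sum_{i=1}^L\frac{t/L}{A^{-i}t/L+A/(A-1)},
\]
which does not depend on $\delta$ and tends to $t$ as $A\to\infty$. We will choose $L$ first, then $A$, and finally $\delta$ small enough that $P/\sigma_K^2\le\varepsilon$.

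Suppose that a TS serves at most one user of each class, and that each served user knows the messages of the stronger served users. Then a served user of class $i$ can receive rate $\delta A^i$. Indeed, take one Gaussian codebook indexed by the tuple of all messages. The messages unknown to this user have total rate at most $\delta(A+\dots+A^i)$, which is below its capacity.

\underline{\textbf{Placement and delivery phases:}} A \textit{task} $(m,\rho,\tau)$ is to deliver a specified portion of the requested files, of rate $\rho$, to all users in the $m$ strongest classes, within a time share $\tau$. The portion occupies the same positions in every file. The \textit{load} of the task is $s=m\rho/(\delta\tau)$. The initial task is $(L,r,1)$, with load $t$.

Serving the users of any one class in turn takes time $\rho/\delta=s\tau/m$. If $s\le1$, we serve all $m$ classes in this way and cache nothing more. If $s>1$, let $i$ be the weakest of the $m$ classes, and put
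\[
p=\frac sm,\qquad x=\frac{s-1/2}{m}.
\]
The users of class $i$ cache disjoint pieces of the portion, each of rate $x\rho/A^i$. Each of them is sent the whole portion of its own file, in its own time share $p\tau/A^i$. During that time share, we also run the task of delivering the piece cached by this user to the $m-1$ stronger classes. The uncached remainder is delivered to those classes in the remaining time. The new tasks are therefore $A^i$ copies of $(m-1,x\rho/A^i,p\tau/A^i)$ and one copy of $(m-1,(1-x)\rho,(1-p)\tau)$. Their loads are, respectively,
\begin{equation}\label{loads}
s_1=\Big(1-\frac1m\Big)\Big(s-\frac12\Big),\qquad s_0=s\Big(1-\frac1m\Big)\Big(1+\frac1{2(m-s)}\Big).
\end{equation}
Whenever a user is served, everything being sent to stronger users lies in its cache. Thus every TS is of the kind described above.

We claim that all tasks satisfy $s^3/m\le t^3/L$. If a task with $s>1$ satisfies this, then $s\le t$ and $m\ge L/t^3\ge4s$. Consequently
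\[
1+\frac1{2(m-s)}\le1+\frac2{3m}\le\Big(1-\frac1m\Big)^{-2/3}.
\]
Both loads in \eqref{loads} are then at most $s(1-1/m)^{1/3}$, which proves the claim by induction. In particular, the recursion stops before the classes run out.

Let $\chi(m,s)$ be the cache used by a task and its descendants, divided by $N\rho$. It is zero for $s\le1$, and otherwise
\[
\chi(m,s)=x+x\,\chi(m-1,s_1)+(1-x)\,\chi(m-1,s_0).
\]
We compare it with $f(s)=s-\frac14\ln s$, which is positive for all $s>0$. All loads lie in $[3/8,t]$. Moreover $s_1=s-\frac12+O(m^{-1})$ and $s_0=s-\frac s{2m}+O(m^{-2})$, with constants that depend only on $t$. Hence, for some $\Gamma=\Gamma(t)$,
\[
x+xf(s_1)+(1-x)f(s_0)-f(s)\le\frac1m\Big\{\Big(s-\frac12\Big)\Big[1+f\Big(s-\frac12\Big)-f(s)\Big]-\frac s2f'(s)\Big\}+\frac{\Gamma}{m^2}.
\]
The expression in braces equals
\[
\frac14\Big(s-\frac12\Big)\ln\frac{s}{s-1/2}-\frac18,
\]
which is non-positive because $\ln(1+y)\le y$. Induction on $m$ now gives
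\[
t^*(\br)\le\chi(L,t)\le t-\frac14\ln t+\Gamma\sum_{m\ge L/t^3}m^{-2}.
\]
The last term is below $\varepsilon$ for large $L$, which completes the proof.

\section{Outer Bound}\label{Outer}

We first prove an outer bound that holds for every channel, and then derive Theorems~\ref{ThmTD} and~\ref{ThmDP} from it.

Let $\mathcal V$ be the set of bounded, continuous, concave and non-decreasing functions from $[0,\infty)$ to $[0,\infty)$. For $V\in\mathcal V$, define
\begin{equation}\label{hdef}
h_V(\beta)\triangleq\max\big\{h\in[0,\beta]:\ V(\beta)+h\le1+V(\beta-h)\big\},\qquad \T V\triangleq V+h_V .
\end{equation}
We also use the conjugate $V^*(\nu)\triangleq\sup_{\beta\ge0}\{V(\beta)-\nu\beta\}$. It is convex and continuous on $[0,\infty)$, is infinite for $\nu<0$, and satisfies
\begin{equation}\label{biconj}
V(\beta)=\inf_{\nu\ge0}\{V^*(\nu)+\nu\beta\}.
\end{equation}

\begin{lemma}\label{LemT}
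For $V\in\mathcal V$, the function $h_V$ is non-decreasing and $1$-Lipschitz, and $h_V(0)=0$. Moreover $\T V\in\mathcal V$, and
\begin{equation}\label{game}
\T V(\beta)=\max_{y\ge0}\ \min\{1+V(y),\ V(\beta)+\beta-y\}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{AppT}.
\end{proof}

The parameters of the bound are a number $b_1\ge0$ and concave, non-decreasing, Lipschitz functions $\Lambda_1,\dots,\Lambda_{K-1}$ from $[0,\infty)$ to $[0,\infty)$. Put $b_{k+1}=\Lambda_k(b_k)$. Starting from $\tilde V_K=0$, define backwards
\begin{equation}
V_k=\T\tilde V_k,\qquad h_k=h_{\tilde V_k},\qquad \tilde V_{k-1}=V_k\circ\Lambda_{k-1}.
\end{equation}
All the $V_k$ and $\tilde V_k$ belong to $\mathcal V$. Finally, let $B=b_1C_1+\sum_{k<K}B_k$, where
\begin{equation}\label{Bk}
B_k\triangleq\Lambda_k(0)C_{k+1}+\int_0^{b_k}\max_{0\le z\le P}\big\{\Lambda_k'(s)C_{k+1}(z)-C_k(z)\big\}\,ds .
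\end{equation}

\begin{theorem}\label{ThmOuter}
For uncoded placement and $N\ge K$, every choice of the parameters gives
\begin{equation}\label{General}
\sum_{l=1}^Kr_lV_l(b_l)\le\frac{M^*(\br)}N+B .
\end{equation}
For $N<K$, the same holds with $KR_K/N$ added to the right side.
\end{theorem}

\begin{proof}
Take a sequence of codes with budget $M$ and vanishing error probability, and fix one of them. For $j\in[N]$, $l\in[K]$ and $S\subseteq[K]$, let $W_e$, with $e=(j,l,S)$, be the bits of layer $l$ of file $j$ that are stored by exactly the users in $S$. Let $nx_e$ be their number, and let $\cE$ be the set of all triples $e$. The subfiles $W_e$ are independent. Fix a demand vector, and define
\[
\cA_k=\{(j,l,S):k\in S\text{ or }j=d_k\},\qquad \cD_k=\{(d_k,l,S):l\le k,\ k\notin S\},
\]
\[
F_k(\cU)=\frac1nI\big(W_{\cU};Y_k^n\,\big|\,W_{\cE\setminus\cU}\big),\qquad\cU\subseteq\cE .
\]

\textit{Step 1: properties of $F_k$.} We have $F_k(\emptyset)=0$ and $F_k(\cE)\le C_k$. For $e\notin\cU$, the chain rule and independence give
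\[
F_k(\cU\cup\{e\})-F_k(\cU)=\frac1nI\big(W_e;Y_k^n,W_{\cE\setminus(\cU\cup\{e\})}\big).
\]
This is non-negative, and non-increasing in $\cU$. So $F_k$ is monotone and submodular.

Let $\cU'=(\cU\setminus\cA_k)\cup(\cU\cap\cD_k)$, which is a subset of $\cU$. By the chain rule,
\[
F_k(\cU')=F_k(\cU\setminus\cA_k)+\frac1nI\big(W_{\cU\cap\cD_k};Y_k^n\,\big|\,W_{\cE\setminus\cU'}\big).
\]
The conditioning includes the cache of user $k$. Monotonicity and Fano's inequality yield
\begin{equation}\label{Fano}
F_k(\cU)\ge F_k(\cU\setminus\cA_k)+\sum_{e\in\cU\cap\cD_k}x_e-\varepsilon_n ,
\end{equation}
where $\varepsilon_n\to0$ uniformly in $k$, $\cU$ and the demands.

Since $X^n$ is a function of $W_\cE$, the quantity $nF_k(\cU)$ is the conditional differential entropy of $Y_k^n$ given $W_{\cE\setminus\cU}$, less $\frac n2\log_2(2\pi e\sigma_k^2)$. We may regard $Y_k^n$ as $Y_{k+1}^n$ plus independent Gaussian noise. The conditional entropy power inequality \cite{Bergmans,EK} then shows that, for each $\cU$ and each $k<K$, there is a $z\in[0,P]$ with
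\begin{equation}\label{EPI}
F_{k+1}(\cU)=C_{k+1}(z),\qquad F_k(\cU)\ge C_k(z).
\end{equation}

For $\beta:\cE\to[0,\infty)$, let $\hat F_k(\beta)=\int_0^\infty F_k(\{e:\beta(e)>s\})\,ds$. The Lov\'asz extension $\hat F_k$ of a submodular function is convex and positively homogeneous \cite{Lovasz}. Hence, for all non-negative weights $w_\cU$,
\begin{equation}\label{uncross}
\hat F_k\Big(\sum_{\cU}w_\cU\one_\cU\Big)\le\sum_\cU w_\cU F_k(\cU).
\end{equation}

\textit{Step 2: passing through the users.} For $T\subseteq[K]$, define $\beta_1(T)=b_1$ and
\begin{equation}\label{state}
\gamma_k(T)=\beta_k(T)-h_k(\beta_k(T))\one_T(k),\qquad\beta_{k+1}(T)=\Lambda_k(\gamma_k(T)).
\end{equation}
Then $0\le\gamma_k(T)\le\beta_k(T)\le b_k$, and $\beta_k(T)$ depends only on $T\cap[k-1]$. We view $\beta_k$ and $\gamma_k$ as functions on $\cE$ by assigning to $e=(j,l,S)$ the set $T=S\cup\{k:d_k=j\}$. Note that $k\in T$ exactly when $e\in\cA_k$.

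Let $\cU_s=\{e:\beta_k(e)>s\}$. By Lemma~\ref{LemT}, $0\le h_k'\le1$ almost everywhere, and
\[
\gamma_k=\int_0^{b_k}\Big[(1-h_k'(s))\one_{\cU_s}+h_k'(s)\one_{\cU_s\setminus\cA_k}\Big]ds .
\]
Applying \eqref{uncross} and then \eqref{Fano}, we obtain
\begin{equation}\label{userstep}
\hat F_k(\gamma_k)\le\hat F_k(\beta_k)-\sum_{e\in\cD_k}x_eh_k(\beta_k(e))+b_k\varepsilon_n .
\end{equation}
Similarly,
\[
\beta_{k+1}=\Lambda_k(0)\one_\cE+\int_0^{b_k}\Lambda_k'(s)\one_{\{\gamma_k>s\}}\,ds .
\]
Applying \eqref{uncross} to $F_{k+1}$, and then \eqref{EPI} to each set $\{\gamma_k>s\}$, we obtain
\begin{equation}\label{channelstep}
\hat F_{k+1}(\beta_{k+1})\le\hat F_k(\gamma_k)+B_k .
\end{equation}
Since $\hat F_1(\beta_1)\le b_1C_1$ and $\hat F_K(\gamma_K)\ge0$, adding \eqref{userstep} and \eqref{channelstep} over $k$ gives
\begin{equation}\label{fixedd}
\sum_{k=1}^K\sum_{e\in\cD_k}x_eh_k(\beta_k(e))\le B+o(1).
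\end{equation}

\textit{Step 3: the cost of one bit.} Let $\pi_l(S)=\sum_{k\in\cK_l\setminus S}h_k(\beta_k(S))$. We claim that
\begin{equation}\label{bit}
|S|+\pi_l(S)\ge V_l(b_l)\qquad\text{for all }l\in[K],\ S\subseteq[K].
\end{equation}
In this step $\beta_k$ and $\gamma_k$ stand for $\beta_k(S)$ and $\gamma_k(S)$. If $k\notin S$, then $V_k(\beta_k)=h_k(\beta_k)+\tilde V_k(\gamma_k)$. If $k\in S$, then $V_k(\beta_k)\le1+\tilde V_k(\gamma_k)$ by \eqref{hdef}. In both cases $\tilde V_k(\gamma_k)$ equals $V_{k+1}(\beta_{k+1})$, or zero if $k=K$. Summing over $k\ge l$ yields
\begin{equation}\label{late}
V_l(\beta_l)\le|S\cap\cK_l|+\pi_l(S).
\end{equation}

It remains to account for the users $k<l$, who may store layer $l$ without requesting it. Let $V_{k,l}=V_l\circ\Lambda_{l-1}\circ\dots\circ\Lambda_k$, with $V_{l,l}=V_l$. For $k<l$, the difference
\[
\tilde V_k-V_{k,l}=\sum_{k<i<l}h_i\circ\Lambda_{i-1}\circ\dots\circ\Lambda_k
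\]
is non-decreasing. Together with \eqref{hdef}, this gives
\[
V_{k,l}(\beta_k)-V_{k+1,l}(\beta_{k+1})=V_{k,l}(\beta_k)-V_{k,l}(\gamma_k)\le\tilde V_k(\beta_k)-\tilde V_k(\gamma_k)\le\one_S(k).
\]
Summing over $k<l$ yields $V_l(b_l)-V_l(\beta_l)\le|S\cap[l-1]|$. With \eqref{late}, this proves \eqref{bit}.

\textit{Step 4: averaging over demands.} Let $N\ge K$, and choose the demand vector uniformly among those with distinct entries. For $e=(d_k,l,S)\in\cD_k$ we then have $\beta_k(e)=\beta_k(S)$, and each $d_k$ is uniform on $[N]$. The expectation of \eqref{fixedd} reads
\[
\frac1N\sum_{j,l,S}x_{(j,l,S)}\,\pi_l(S)\le B+o(1).
\]
We also have $\sum_Sx_{(j,l,S)}\to r_l$ and $\sum_{j,l,S}|S|\,x_{(j,l,S)}\le M$. Thus \eqref{bit} gives \eqref{General}.

For $N<K$, choose the demands independently and uniformly, and let $D_j=\{k:d_k=j\}$. The value $\beta_k(S\cup D_j)$ is independent of $d_k$. The expectation of the left side of \eqref{fixedd} is therefore at least
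\[
\frac1N\sum_{j,l,S}x_{(j,l,S)}\,\mathbb E\big[\pi_l(S\cup D_j)\big].
\]
We conclude by applying \eqref{bit} to $S\cup D_j$ and using $\mathbb E|D_j|=K/N$.
\end{proof}

\begin{remark}
Step 2 is valid for any non-decreasing $1$-Lipschitz functions $h_k$ that vanish at zero. The linear choice $h_k(\beta)=p_k\beta$ corresponds to an acyclic bound in which user $k$ is visited with probability $p_k$. With the choice \eqref{hdef}, this probability depends on the level set $\cU_s$.
\end{remark}

The next lemma estimates the functions $V_l$. It is the source of the coefficient $\frac14$.

\begin{lemma}\label{LemValue}
Let $V\in\mathcal V$, and let $H$ be convex and continuous on $[0,\infty)$. Let $\phi(\nu)=\sum_j1/(1+a_j\nu)$ be a finite, possibly empty, sum with all $a_j\ge1$. If $V^*\ge H+G\circ\phi$ on $[0,\infty)$, then
\begin{equation}
(\T V)^*(\nu)\ge H(\nu)+G\Big(\phi(\nu)+\frac1{1+\nu}\Big),\qquad\nu\ge0 .
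\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{AppValue}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmTD}}

For $b\ge0$, choose $b_1=b/C_1$ and $\Lambda_k(\beta)=\beta C_k/C_{k+1}$. Then $b_k=b/C_k$, and
\[
B=b\Big(1+\sum_{k<K}\Delta_k\Big),\qquad\Delta_k=\max_{0\le z\le P}\Big\{\frac{C_{k+1}(z)}{C_{k+1}}-\frac{C_k(z)}{C_k}\Big\}.
\]

We first show that $B\le b\kappa$. Put $v_k=\ln(1+P/\sigma_k^2)$ and $\psi(v)=v/(e^v-1)$. The derivative of $C_k(z)/C_k$ is $1/(v_kz+P\psi(v_k))$. If $v_k<v_{k+1}$, the function maximized in $\Delta_k$ therefore increases up to
\[
z_k=-P\,\frac{\psi(v_{k+1})-\psi(v_k)}{v_{k+1}-v_k}
\]
and decreases afterwards. If $v_k=v_{k+1}$, that function is zero, and we set $z_k=-P\psi'(v_k)$. The function $\psi(v)=\frac v2\coth\frac v2-\frac v2$ is convex, and its derivative lies in $(-\frac12,0)$ for $v>0$. Hence $P>z_1\ge\dots\ge z_{K-1}>0$. At these points the sum in \eqref{kappa} equals $1+\sum_k\Delta_k$, which proves $B\le b\kappa$.

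Next, $\tilde V_k^*(\nu)=V_{k+1}^*(\nu C_{k+1}/C_k)$. Backward induction, using Lemma~\ref{LemValue} with $H=0$ and $a_j=C_j/C_k$ for $j>k$, gives
\[
V_l^*(\nu)\ge G\Big(\sum_{k\in\cK_l}\frac1{1+\nu C_k/C_l}\Big).
\]
For each layer of positive rate, insert this in \eqref{biconj} and substitute $\nu=y_lC_l/r_l$. Theorem~\ref{ThmOuter} becomes
\[
\frac{M^*(\br)}N\ge\inf_{y_l\ge0}\Big\{\sum_lr_lG\Big(\sum_{k\in\cK_l}\frac{r_l}{r_l+y_lC_k}\Big)+b\Big(\sum_ly_l-\kappa\Big)\Big\}.
\]
The first sum is convex in $(y_l)$, and the constraint $\sum_ly_l\le\kappa$ is strictly feasible. Taking the supremum over $b$, Lagrange duality and then Jensen's inequality give
\[
t^*(\br)\ge\min_{y_l\ge0,\ \sum_ly_l\le\kappa}\ \sum_l\frac{r_l}{R_K}G\Big(\sum_{k\in\cK_l}\frac{r_l}{r_l+y_lC_k}\Big)\ge G\big(\tTD(\br/\kappa)\big).
\]
The second inequality in \eqref{MainTD} follows from $\tTD(\br/\kappa)\ge\tTD(\br)/\kappa$ and \eqref{Gbound}.

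\subsection{Proof of Theorem \ref{ThmDP}}

Let $K_{\w,l}$ and $K_{\s,l}$ be the numbers of weak and strong users in $\cK_l$. For an integer $m\ge0$ and for $a\ge0$, define
\[
\Theta_m(a)=\inf_{\nu\ge0}\Big\{G\Big(\frac m{1+\nu}\Big)+\nu a\Big\}.
\]
Applying Lemma~\ref{LemValue} $m$ times with $H=V^*$ gives $(\T^mV)^*(\nu)\ge V^*(\nu)+G(m/(1+\nu))$. By \eqref{biconj},
\begin{equation}\label{block}
\T^mV(a+y)\ge\Theta_m(a)+V(y),\qquad V\in\mathcal V,\quad a,y\ge0 .
\end{equation}

Fix non-negative multipliers $\mathbf a=(a_{\w,l},a_{\s,l})_{l\in[K]}$, and let $b=\max_la_{\w,l}$. Let $\Lambda$ be the smallest concave non-decreasing function on $[0,\infty)$ such that
\begin{equation}\label{Lam}
\Lambda(b-a_{\w,l})\ge a_{\s,l}\qquad\text{for all }l .
\end{equation}
One of these constraints is at zero, so $\Lambda$ exists, and it is non-negative and piecewise linear. In Theorem~\ref{ThmOuter}, take $b_1=b$ and $\Lambda_J=\Lambda$, and let every other $\Lambda_k$ be the identity.

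For $l>J$, we have $V_l=\T^{K_{\s,l}}0$ and $b_l=\Lambda(b)\ge a_{\s,l}$. For $l\le J$, we have $V_l=\T^{K_{\w,l}}(V_{J+1}\circ\Lambda)$ and $b_l=b$. Since $\Theta_0=0$, in both cases \eqref{block} and \eqref{Lam} give
\begin{equation}\label{twovalue}
V_l(b_l)\ge\Theta_{K_{\w,l}}(a_{\w,l})+\Theta_{K_{\s,l}}(a_{\s,l}).
\end{equation}

We now bound $B$. Only $B_J$ can be non-zero, and the maximum in \eqref{Bk} is at most $\int_0^P(\Lambda'(s)u_\s(z)-u_\w(z))^+dz$. As $\Lambda'$ is non-increasing, for each $z$ we have
\[
\int_0^b\big(\Lambda'(s)u_\s(z)-u_\w(z)\big)^+ds=\max_{0\le y\le b}\big\{(\Lambda(y)-\Lambda(0))u_\s(z)-yu_\w(z)\big\}.
\]
Exchanging the order of integration, we get
\begin{equation}\label{twocost}
B\le\int_0^P\max_{0\le y\le b}\big\{(b-y)u_\w(z)+\Lambda(y)u_\s(z)\big\}\,dz\le\int_0^P\mu(z)\,dz,
\end{equation}
where $\mu(z)=\max_l\{a_{\w,l}u_\w(z)+a_{\s,l}u_\s(z)\}$. The last inequality holds because the increasing affine function $y\mapsto(\mu(z)-(b-y)u_\w(z))/u_\s(z)$ satisfies \eqref{Lam}, and so dominates $\Lambda$.

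Let $\mathcal Q$ be the closure of the set of vectors $(\int_{I_l}u_\w,\int_{I_l}u_\s)_{l\in[K]}$ over the partitions in \eqref{tDP}. It is compact. It is also convex, because $u_\w$ and $u_\s$ are continuous and two partitions can be interleaved in any proportion on a fine grid. Assign each $z$ to the first index that attains $\mu(z)$. Since $u_\w/u_\s$ is strictly monotone, this is a partition into finitely many intervals. Hence $\int_0^P\mu=\max_{\mathbf c\in\mathcal Q}\mathbf a\cdot\mathbf c$.

For $\mathbf y=(y_{\w,l},y_{\s,l})_l\ge\mathbf 0$, define the convex non-increasing function
\[
\Psi(\mathbf y)=\sum_lr_l\Big[G\Big(\frac{K_{\w,l}\,r_l}{r_l+y_{\w,l}}\Big)+G\Big(\frac{K_{\s,l}\,r_l}{r_l+y_{\s,l}}\Big)\Big].
\]
Combining Theorem~\ref{ThmOuter} with \eqref{twovalue} and \eqref{twocost}, we find
\[
\frac{M^*(\br)}N\ge\sup_{\mathbf a\ge\mathbf 0}\ \inf_{\mathbf y\ge\mathbf 0,\ \mathbf c\in\mathcal Q}\big\{\Psi(\mathbf y)+\mathbf a\cdot(\mathbf y-\mathbf c)\big\}=\min_{\mathbf c\in\mathcal Q}\Psi(\mathbf c).
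\]
The equality is Lagrange duality for the constraint $\mathbf y\le\mathbf c$, which is strictly feasible because $\mathcal Q$ contains a vector with positive entries. By Jensen's inequality, $\Psi(\mathbf c)\ge2R_KG(\Phi(\br,\mathbf c)/2)$. This proves the first inequality in \eqref{MainDP}, and \eqref{Gbound} gives the second.

\section{Numerical Results}\label{Numerical}

Consider first the channels used in \cite{AG}, with $P=2$ and noise variances $4$, $3$, $2$ and $1$. We allow any positive number of users at each variance, which does not change $\kappa$. The three non-zero terms $\Delta_k$ in the proof of Theorem~\ref{ThmTD} are approximately $0.0131$, $0.0227$ and $0.0500$. Since the sum in \eqref{kappa} never exceeds $1+\sum_k\Delta_k$, we have $\kappa=1+\sum_k\Delta_k\approx1.086$. For uncoded placement and $N\ge K$, every rate tuple therefore satisfies
\[
0.92\,\tTD(\br)-\tfrac14\ln K-1.1\ \le\ t^*(\br)\ \le\ \tTD(\br).
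\]
With $K=1000$ users, no scheme saves more than $8\%$ of the cache of Proposition~\ref{PropTD} plus three copies of the library. If these users have only two noise levels, at any SNRs, Theorem~\ref{ThmDP} determines $t^*(\br)$ within $5.4$ copies. For $K=4$, the case plotted in \cite{AG}, the additive terms are too large for these estimates to be useful.

The second example shows that the factor $\kappa$ in Theorem~\ref{ThmTD} can be attained when many copies are stored. For a large integer $A$, take $J=A^3$ weak users with $C_\w=1$ and $A^2$ strong users with $C_\s=A$. Let $r_1=1/A$ and $r_{J+1}=1$, and let all other layers be empty. Then
\[
R_K\,\tTD(\br)\ge\min_{0\le\lambda\le1}\Big\{\frac A{\lambda+1/A}+\frac A{1-\lambda+1/A}\Big\}=\frac{4A}{1+2/A}.
\]
In \eqref{tDP}, choose $I_{J+1}=[0,P/A]$ and $I_1=(P/A,P]$. As $A\to\infty$, we have $\int_{I_1}u_\w\to1$, $\int_{I_1}u_\s\to\infty$ and $\int_{I_{J+1}}u_\s=(1-o(1))A$. Thus $R_K\,\tDP(\br)\le(2+o(1))A$. Since $\kappa\le2$ for two noise levels, Theorem~\ref{ThmTD} and Proposition~\ref{PropDP} show that $t^*(\br)/\tTD(\br)\to\frac12$ when $N\ge K$.

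\section{Conclusions}\label{Conc}

We have bounded how much cache can be saved in layered content delivery over a Gaussian BC, for uncoded placement and $N\ge K$. Up to a logarithmic number of library copies, the gain over serving the layers one at a time is at most the gain $\kappa$ of superposition coding without caches. In the low-SNR limit, the largest possible saving out of $t$ copies is $\frac14\ln t+O(1)$. For two noise levels, dirty paper coding attains the minimum within a logarithmic term at every SNR. In these two regimes, storing layers that a user never requests is worth at most logarithmically many copies.

Our converses do not cover coded placement, and they say little when the budget is about one copy of the library or less. With three or more noise levels and SNRs that are not small, the factor $\kappa$ remains between our explicit bounds. Theorem~\ref{ThmOuter} applies in that case, but the scheme of Proposition~\ref{PropDP} does not. A user of intermediate strength is not matched to Costa's coefficient, and in general it cannot decode the earlier levels.

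\appendices

\section{Proof of Lemma \ref{LemT}}\label{AppT}

By concavity, $V(\beta)-V(\beta-h)$ is non-increasing in $\beta$. A value of $h$ that is feasible in \eqref{hdef} thus stays feasible when $\beta$ grows, so $h_V$ is non-decreasing. The point $y^*=\beta-h_V(\beta)$ is the smallest $y\ge0$ with
\[
y+V(y)\ge\beta+V(\beta)-1,
\]
so it is also non-decreasing in $\beta$. Hence $h_V$ is $1$-Lipschitz. Clearly $h_V(0)=0$ and $h_V\le1$.

At $y=y^*$, the minimum in \eqref{game} equals $V(\beta)+h_V(\beta)$. For $y>y^*$, its second entry is smaller than this value. If $y<y^*$, then $y^*>0$ and the constraint defining $y^*$ holds with equality. The first entry is then at most $1+V(y^*)=V(\beta)+h_V(\beta)$. This proves \eqref{game}.

The minimum in \eqref{game} is jointly concave in $(\beta,y)$, so $\T V$ is concave. It is bounded, continuous and non-decreasing because $V$ and $h_V$ are.

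\section{Proof of Lemma \ref{LemValue}}\label{AppValue}

The function $(\T V)^*$ is non-increasing and the claimed bound is continuous in $\nu$, so we may assume $\nu>0$. Put $q=1/(1+\nu)$ and $t=\phi(\nu)$. By \eqref{game} and the minimax theorem \cite{Sion}, $(\T V)^*(\nu)=\inf_{x\in[0,1]}\Omega(x)$, where
\[
\Omega(x)=\sup_{\beta,y\ge0}\big\{x(1+V(y))+(1-x)(V(\beta)+\beta-y)-\nu\beta\big\}.
\]
For $0<x<1$ the two variables separate, and
\[
\Omega(x)=x+xV^*(\nu_1)+(1-x)V^*(\nu_0),\qquad\nu_1=\frac1x-1,\quad\nu_0=\frac\nu{1-x}-1 .
\]
The function $\Omega$ is convex, and it is finite at $x=q$, where $\nu_0=\nu_1=\nu$. Its infimum can thus be taken over $0<x<1$. We may also assume $\nu_0\ge0$, since otherwise $\Omega(x)=\infty$.

Let $\xi$ be a random variable that equals $\nu_1$ with probability $x$, and $\nu_0$ otherwise. Then $\mathbb E\xi=\nu$. The hypothesis and Jensen's inequality, applied to $H$ and to $G$, give
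\begin{equation}\label{Om}
\Omega(x)\ge H(\nu)+x+G\big(\mathbb E\,\phi(\xi)\big).
\end{equation}

We next bound $\mathbb E\,\phi(\xi)$. For $a\ge0$ and $\theta=a\nu/(1+a\nu)\in[0,1)$,
\[
\mathbb E\,\frac{1+a\nu}{1+a\xi}=\mathbb E\,\frac1{1+\theta(\xi/\nu-1)} .
\]
The right side is convex in $\theta$ and has zero derivative at $\theta=0$. It is therefore non-decreasing in $\theta$, and hence in $a$. At $a=1$ it equals
\[
\frac{x^2}q+\frac{(1-x)^2}{1-q}=1+\frac{(x-q)^2}{q(1-q)} .
\]
As all $a_j\ge1$, it follows that
\begin{equation}\label{chi}
\mathbb E\,\phi(\xi)\ge t+\frac t{1-q}\cdot\frac{(x-q)^2}q .
\end{equation}

Let $s=t+q$. By \eqref{Om}, it suffices to show that $x+G(\mathbb E\,\phi(\xi))\ge G(s)$. This is clear for $s\le1$, where $G(s)=0$. For $s>1$, we have $t/(1-q)=(s-q)/(1-q)\ge s$. Write $x=q(1-\eta)$ and $g=g(s)$. Then \eqref{chi} gives $\mathbb E\,\phi(\xi)\ge s-q+sq\eta^2$. Using the tangent to $G$ at $s$,
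\[
x+G\big(\mathbb E\,\phi(\xi)\big)-G(s)\ge q\big(1-g-\eta+gs\eta^2\big)=qgs\Big(\eta-\frac1{2gs}\Big)^2\ge0,
\]
where the equality uses $4sg(1-g)=1$. This completes the proof.

\end{document}
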